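# Natural Laws for Arbitrary Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that you are handed a statistical model of a text, and are told that the text obeys one grammar from a known family. You never see an ungrammatical example. You may revise the model's predictions as you read, provided that no string becomes more than one bit more expensive to encode. How much probability must you spend on impossible symbols? Ristad raised the question of wasted probability in 1995 and analyzed it for subsets of a finite alphabet. We determine the least worst-case waste for every family of grammars, to within $\sqrt{\ln 2}$ in its square root. For an arbitrary family of subsets of a countable alphabet, we prove that the least waste over $n$ symbols is either at least $n/2-O(\sqrt n)$, or else $\kappa\ln n+O(\ln\ln n)$ for an integer $\kappa$ that we identify. A Borel family admits a constant bound for each of its members exactly when it is countable. All guarantees hold for individual strings.

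# 1 Introduction

Suppose that you are predicting a text one symbol at a time with a model $r$. You learn that the text obeys a grammar from a family $\mathcal L$, but not which one. You would like to stop predicting the symbols that the grammar forbids. Nobody will tell you which they are, and a symbol that has been absent for a million steps may arrive on the next. You would also like to keep whatever $r$ knows, so you insist that every string retain at least half the probability that $r$ gives it. The *waste* is the probability that you place on forbidden symbols, summed along the text. How small can it be made?

The question matters wherever one model both scores and produces text. If we draw a sample from each prediction, the waste is the expected number of invalid samples. For a language model these are hallucinations. For a child acquiring a language they are overgeneralizations.

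Ristad [21] designed his natural law of succession for texts confined to an unknown part of a finite alphabet. In his fourth footnote he proposed the general problem, in which the set of possible strings is arbitrary and one asks how fast an estimate stops wasting probability outside it. We solve this problem in the minimax form just described.

We first review two existing approaches. We then give a closed-form law whose waste is at most the length of the grammar in bits, plus one (Theorem 1). Our main results come next. Theorem 2 finds the optimal waste of every family. Theorem 3 shows that for families of subalphabets it is bounded, or an integer multiple of $\ln n$, or linear, with nothing in between. Theorem 4 shows that the countability assumed in Theorem 1 is necessary. We close with sharp constants for Ristad's own problem and for finite automata. An appendix shows that the error term in Theorem 3 cannot be improved.

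# 2 Learning from Positive Examples

## 2.1 Mixtures

Ristad's law comes from a prior on the subsets of the alphabet. Later estimators for sparse alphabets [10, 24] also avoid paying for absent symbols. These are particular memoryless laws, and they do not tell us how to amend a given model.

The obvious extension is to mix $r$ with one informed model per grammar. This gives the possible strings a constant total probability, which was Ristad's criterion. It does not control the waste along a text. Let $r$ give the symbols $0,1,2$ the probabilities $1/2,1/3,1/6$. Let one grammar forbid $1$ and another forbid $2$, and mix $r$ with its two renormalized restrictions. On a string of zeros the first restriction takes over the mixture. If the second grammar is the true one, the waste per step tends to $1/4$, which is worse than leaving $r$ alone.

Chater and Vitányi [5] bound the waste of Solomonoff's mixture, but only in expectation under a computable source, and by the complexity of that source. Lattimore, Hutter and Gavane [14] show that the normalized Solomonoff predictor learns computable regularities of individual binary sequences. Neither work asks for the least waste that a family allows.

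## 2.2 Generators

In Gold's model [7] the symbols are whole sentences, and a language is a subset of a countable alphabet. Kleinberg and Mullainathan [13] showed that for any countable family one can eventually generate only valid new sentences. Kalavasis, Mehrotra and Velegkas [12] showed that this is in general incompatible with generating all of them. Recent work studies rates of hallucination [19] and finite horizons [16].

These generators are not charged for the probability they assign to the text. We impose that charge in place of the demand for novelty. Likelihood and validity are treated together by Hanneke, Kalai, Kamath and Tzamos [8], whose learner may ask an oracle for negative examples. Kalai and Vempala [11] show that calibrated models must hallucinate on unstructured facts. To our knowledge, the optimal waste without such an oracle has not been determined for general families.

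# 3 Natural Filters

Let $A$ be a finite or countable alphabet. A *prediction* is a nonnegative vector on $A$ whose sum is at most one. Any remainder is withheld. A *law* $p$ assigns a prediction $p_t=p(\cdot|x^{t-1})$ to every history, and $p(x^n)=\prod_t p_t(x_t)$. It is *proper* if it withholds nothing.

A *language* $L$ assigns to every history a nonempty set $L(x^{t-1})$ of permitted symbols. A string is *possible* in $L$ if each of its symbols is permitted. A *subalphabet* is a language whose permitted set $B$ does not depend on the history. The waste is

$$w(p,L,x^n)=\sum_{t=1}^n p_t\big(A\setminus L(x^{t-1})\big). \tag{1}$$

A *filter* turns a proper law $r$ into a law $p$, computing $p_t$ from $r_1,x_1,\dots,r_{t-1},x_{t-1},r_t$. It has *cost* $\rho>0$ if $p(x^n)\ge e^{-\rho}r(x^n)$ for every $r$ and every finite string. For a nonempty family $\mathcal L$, put

$$W_n(\rho)=\inf_{\text{filters of cost }\rho}\ \ \sup_{r}\ \sup_{L\in\mathcal L}\ \sup_{x^n\text{ possible in }L} w(p,L,x^n). \tag{2}$$

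We write $W_n$ for $W_n(\ln2)$, the optimal waste at a cost of one bit.

Let $\mathcal L$ be countable, with code lengths satisfying $\sum_L2^{-\ell(L)}\le1$. Fix a stake $0<\lambda\le1$. Give the model the weight $u=1$, and each language the weight $u_L=2^{-\ell(L)}$. The *objection* to a symbol $a$ at step $t$ is

$$s(a)=\lambda\sum_{L:\ a\notin L(x^{t-1})}u_L .$$

Our law of succession is

$$p_t(a)=\frac{u\,r_t(a)}{\nu+s(a)}, \tag{3}$$

where $\nu$ is the least nonnegative number that makes the sum at most one. A fraction with zero numerator is read as zero. Let $y_L=p_t(A\setminus L(x^{t-1}))$. After seeing $x_t$, set

$$u\leftarrow\nu+s(x_t),\qquad u_L\leftarrow u_L\big(1+\lambda y_L-\lambda\,\mathbf 1\{x_t\notin L(x^{t-1})\}\big). \tag{4}$$

In a mixture, each language offers predictions of its own. Here each language bets against the prediction that we actually announce. This device is defensive forecasting, and bounds of the following kind can also be drawn from the second-guessing experts of Chernov, Kalnishkan, Zhdanov and Vovk [6].

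**Theorem 1.** *The filter (3) costs one bit. With $\lambda=1$, its waste is at most $\ell(L)+1$ on every string possible in $L$. With $\lambda=1/2$, its waste is at most $1.71(\ell(L)+1+v)$ on every string that violates $L$ at $v$ steps.*

*Proof.* If $u=0$ then $\nu=0$ and $p_t=0$. Otherwise the sum in (3) is at most one at $\nu=u$, and it is a nonincreasing continuous function from $[0,\infty)$ to $[0,\infty]$. So $\nu$ exists, and the sum equals one if $\nu>0$. In all cases, multiplying (3) by its denominator and summing gives $\sum_ap_t(a)s(a)=u-\nu$.

By (4), the total weight of the languages therefore changes by $u-\nu-s(x_t)$. This cancels the change in $u$. The weights stay nonnegative and their total is conserved, so none exceeds 2.

By induction $u\,p(x^n)=r(x^n)$ after $n$ steps, which proves the cost. Each step multiplies $u_L$ by at least $(1+\lambda)^{y_L}$, with an extra factor $1-\lambda$ at a violation. Hence $(1+\lambda)^{w}(1-\lambda)^v\le2^{\ell(L)+1}$. ∎

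The theorem applies to all regular, context-free, or computable grammars at once. If $r$ is the mixture of section 2.1, the filtered law also keeps Ristad's constant-factor guarantee.

Withholding probability is only a convenience. For subalphabets, the remainder can be given to $x_1$ from the second step on, so a proper law wastes at most one unit more. For finite $A$, replace $s$ by $s-\min s$ in (3) and (4), and give the remainder to a symbol that attains the minimum. The total weight is still conserved, and $u\,p(x^n)\ge r(x^n)$. Lemma 2 below also holds for proper predictions when $A$ is finite, with the same proof.

# 4 Analysis

Description length can greatly overstate the waste, and it gives no uniform bound for an infinite family. We now find the optimum. The first analysis applies to every family of languages. The second evaluates the answer for subalphabets. The third allows the bound to depend on the language.

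## 4.1 The Optimal Waste

Let $Z(p,x^n)$ be the supremum of $w(p,L,x^n)$ over the languages of $\mathcal L$ in which $x^n$ is possible, or zero if there are none. Define

$$G_n=\sup_{q\text{ proper}}\ \mathbb E_q\,Z(q,X^n). \tag{5}$$

Here a law generates a text and predicts it with the true probabilities. Afterwards a critic chooses the language, consistent with that text, which makes the law look most wasteful. Thus $G_n$ measures how much apparent prohibition can arise by chance. Its definition involves no filter and no cost.

**Theorem 2.** *For every family $\mathcal L$, every $n$ and every $\rho>0$,*

$$\sqrt{G_n}-\sqrt\rho\ \le\ \sqrt{W_n(\rho)}\ \le\ \sqrt{G_n}+\sqrt{\ln\frac1{1-e^{-\rho}}}. \tag{6}$$

*In particular, $\big|\sqrt{W_n}-\sqrt{G_n}\big|\le\sqrt{\ln2}$.*

We need two lemmas. The first says that a cheap change of predictions cannot change the waste by much.

**Lemma 1.** *Let $q$ be proper, let $p$ be any law, and let $D=\mathbb E_q\ln\big(q(X^n)/p(X^n)\big)$. For any sets $F_t\subseteq A$, which may depend on all of $X^n$,*

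$$\left|\Big(\mathbb E_q\sum_tp_t(F_t)\Big)^{1/2}-\Big(\mathbb E_q\sum_tq_t(F_t)\Big)^{1/2}\right|\le\sqrt D .$$

*Consequently $\big|\sqrt{\mathbb E_qZ(p,X^n)}-\sqrt{\mathbb E_qZ(q,X^n)}\big|\le\sqrt D$.*

*Proof.* The two terms are the $L^2$ norms of $\sqrt{p_t(a)}$ and $\sqrt{q_t(a)}$, when the triple $(x^n,t,a)$ has weight $q(x^n)\mathbf 1\{a\in F_t\}$. The square of their difference is thus at most $\mathbb E_q\sum_{t,a}(\sqrt{p_t(a)}-\sqrt{q_t(a)})^2$. From $\ln z\le2(\sqrt z-1)$ we get

$$\sum_aq_t(a)\ln\frac{q_t(a)}{p_t(a)}\ \ge\ 2-2\sum_a\sqrt{p_t(a)q_t(a)}\ \ge\ \sum_a\Big(\sqrt{p_t(a)}-\sqrt{q_t(a)}\Big)^2 .$$

The expectations of the left side add up to $D$. For the last claim, choose for each string a language that nearly attains $Z(p,\cdot)$, and let $F_t$ be its forbidden sets. Then do the same for $Z(q,\cdot)$. ∎

The second lemma turns a bound on average into a bound on every string. It is a convex form of an argument due to Levin [15] and Sandroni [22].

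**Lemma 2.** *Let $F(p,x^n)\ge0$ depend on $x^n$ and on the predictions $p_1,\dots,p_n$, and let it be convex and lower semicontinuous in those predictions, under coordinatewise convergence. Suppose that $\mathbb E_qF(q,X^n)\le1$ for every proper $q$. Then some filter of cost $\rho$ achieves $F\le1/(1-e^{-\rho})$ for every $r$ and every $x^n$.*

*Proof.* The predictions form a compact convex subset of $[0,1]^A$. So the filters form a compact convex set in the product topology. For each *play* $(r_1,x_1,\dots,r_n,x_n)$ put

$$\Phi=(1-e^{-\rho})F+e^{-\rho}\,\frac{r(x^n)}{p(x^n)}.$$

This is a convex, lower semicontinuous function of the filter, with values in $[0,\infty]$. It suffices to find a filter with $\Phi\le1$ on every play. The cost bound then holds at length $n$. It follows for shorter strings by summing over their extensions, and for longer strings if the filter copies $r$ after step $n$.

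By compactness we need only consider finitely many plays, with functions $\Phi_1,\dots,\Phi_J$. Let $C$ be the set of $y\in\mathbb R^J$ for which some filter has $\Phi_j\le y_j$ for all $j$. It is closed, convex, and closed upwards. If it misses $(1,\dots,1)$, there is a probability vector $\alpha$ with $\inf_{y\in C}\alpha\cdot y>1$. Since $C$ lies in the nonnegative orthant, we may perturb $\alpha$ so that all its entries are positive.

Regard $\alpha$ as a distribution on plays, and take the filter that predicts the conditional distribution of $x_t$ given $r_1,x_1,\dots,r_t$. We can simulate $\alpha$ by drawing independent uniform variables $U_1,\dots,U_n$ in advance, computing $r_t$ from $U_t$ and the past, and drawing $x_t$ from the filter's prediction. Once the $U_t$ are fixed, both $r_t$ and that prediction are functions of $x^{t-1}$. They define proper laws $r$ and $q$, and the string is drawn from $q$. Both $F$ and $r/q$ then have conditional mean at most one. So $\sum_j\alpha_j\Phi_j\le1$, a contradiction. ∎

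*Proof of Theorem 2.* A filter of cost $\rho$ applied to $r=q$ gives a law with $D\le\rho$. Its worst waste is at least $\mathbb E_qZ(p,X^n)$, so Lemma 1 gives the lower bound.

For the upper bound, fix a proper $q$ and $0<\lambda<1$. Let $\Lambda=\mathbb E_qe^{\lambda Z(q,X^n)}$. Let $\alpha(x^n)=q(x^n)e^{\lambda Z(q,x^n)}/\Lambda$, and let $D=\mathbb E_\alpha\ln(\alpha/q)$. Lemma 1, with the string drawn from $\alpha$, gives

$$\mathbb E_\alpha Z(q,X^n)\le\big(\sqrt{G_n}+\sqrt D\big)^2\le\frac{G_n}{1-\lambda}+\frac D\lambda .$$

Therefore $\ln\Lambda=\lambda\,\mathbb E_\alpha Z(q,X^n)-D\le\lambda G_n/(1-\lambda)$, whatever $q$ is.

Now $Z$ is a supremum of sums of nonnegative coordinates, so it is convex and lower semicontinuous. Apply Lemma 2 to $F=\exp\big(\lambda Z-\lambda G_n/(1-\lambda)\big)$. We obtain

$$W_n(\rho)\le\frac{G_n}{1-\lambda}+\frac1\lambda\ln\frac1{1-e^{-\rho}},$$

and the infimum over $\lambda$ is the bound in (6). ∎

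## 4.2 The Rank of a Family

Now let the family be a set $\mathcal B$ of subalphabets. With a finite alphabet this is Ristad's setting, and with an infinite one it is Gold's. Two configurations force a filter to waste probability.

A *ladder* of length $b$ consists of symbols $a_1,\dots,a_b$ and members $B_1,\dots,B_b$ such that $a_j\in B_i$ exactly when $j<i$.

The second configuration is suggested by one of Ristad's examples, a random number generator that emits every number but one without repeating itself. The remaining number may be overdue, or it may be impossible. A law that correctly predicts sampling without replacement from $m$ numbers has by then given it a total probability of about $\ln m$.

Say that a family $V$ has an *omission tree* of width $m$ and height $0$ if it is nonempty. It has one of width $m$ and height $i+1$ if there are distinct symbols $a_1,\dots,a_m$ with the following property: for each $j$, the members of $V$ that omit $a_j$ and contain the other $m-1$ symbols have an omission tree of width $m$ and height $i$. The *rank* $\kappa$ of $\mathcal B$ is the greatest height at which it has omission trees of every width.

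These two configurations account for all growth in the waste, to first order.

**Theorem 3.** *Let $\mathcal B$ be any nonempty family of subalphabets.*

*(a) If $\mathcal B$ has ladders of every length, then $W_n(\rho)\ge n/2-\sqrt{2\rho n}$.*

*(b) Otherwise its rank $\kappa$ is finite, and*

$$W_n(\rho)\ \ge\ \kappa\ln\frac n{\rho+2\kappa}-\kappa . \tag{7}$$

*Moreover, a single filter costing one bit wastes at most $\kappa\ln n+O(\ln\ln n)$ at all lengths $n\ge3$. If $\kappa=0$ it wastes $O(1)$. The implied constants depend only on $\mathcal B$.*

In case (b), then, $W_n=\kappa\ln n+O(\ln\ln n)$, and raising the cost from one bit to $n^{o(1)}$ bits does not change the coefficient. If any cost of order $o(n)$ keeps the waste bounded, then one bit does.

For example, the affine hyperplanes of $\mathbb Q^d$ have no long ladders and have rank zero, because the symbols in a ladder or at a node of an omission tree must be affinely independent. Their complements also have no long ladders, but have rank $d$. Indeed, the points omitted along a branch must be affinely independent, and points in general position give trees of height $d$. So the first family has bounded waste and the second has waste asymptotic to $d\ln n$. The two have the same Littlestone dimension [17]. Bounds in terms of that dimension, such as the adaptive $\varepsilon$-net theorem of Alon et al. [1], cannot separate them.

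**The lower bounds.** Take a ladder of length $m^n+1$, with symbols renumbered from zero. Draw independent uniform digits $D_1,\dots,D_n$ from $\{0,\dots,m-1\}$. At step $t$ emit the symbol with index $\sum_{j\le t}D_jm^{n-j}$. Some member of the family contains exactly those ladder symbols whose index is at most that of the last symbol emitted. For this member, the waste of the generating law at step $t$ is $(m-1-D_t)/m$. Letting $m$ grow gives $G_n\ge n/2$, and Theorem 2 proves (a).

For (b) we use a theorem of Shelah [23]; see [2] for a proof in this language. Consider complete binary trees with a symbol at each internal node, in which the answers "in" and "out" along every branch are true of some member of the family. The theorem says that if the family's ladders have bounded length, then such trees have bounded depth. An omission tree of width two gives such a tree of the same height. Hence $\kappa$ is finite.

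To prove (7) we may assume $n\ge\kappa\ge1$. Take an omission tree of height $\kappa$ and width $m=\lfloor n/\kappa\rfloor+1$. Let $r$ draw the symbols of the current node uniformly without replacement until one survives, and then move to the child that omits the survivor. At a leaf, let it repeat its last symbol. Any member $B$ at that leaf contains all the symbols drawn and omits all the survivors.

Consider a step at which $j$ symbols of the node remain, and let $1-\delta$ be the probability that $p$ gives them together. Given the past, the survivor is uniform among them. So the expected waste at this step is at least $(1-\delta)/j$. The conditional divergence of $p_t$ from $r_t$ is at least $-\ln(1-\delta)\ge\delta$, so the expectations of the $\delta$'s add up to at most $\rho$. Count only the steps with $j>J=\lceil\rho/\kappa\rceil$. The expected waste is at least

$$\kappa\sum_{J<j\le m}\frac1j-\frac\rho{J+1}\ \ge\ \kappa\ln\frac{m+1}{J+1}-\kappa ,$$

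which implies (7).

**A guessing rule.** For the upper bound we first show that an unknown member of $\mathcal B$ can be tracked with only $\kappa$ negative examples. Write $V^{+a}$ and $V^{-a}$ for the members of $V$ that contain and omit $a$. If $i=0$ or $j=0$, say that $V$ has an $(i,j)$-*tree* when it is nonempty. Otherwise say that it has one when, for some symbol $a$, the family $V^{-a}$ has an $(i-1,j)$-tree and $V^{+a}$ has an $(i,j-1)$-tree. This property implies that $V$ is nonempty, and it survives enlarging $V$ or decreasing $j$.

Counting the two kinds of mistake separately goes back to Helmbold, Littlestone and Long [9], and such trees underlie the effective width of Raman et al. [20]. A two-sided integer rank appears in Bhaskar [4]. What we need is their connection with omission trees.

**Lemma 3.** *If $V'\cup V''$ has an $(i,j'+j'')$-tree, then $V'$ has an $(i,j')$-tree or $V''$ has an $(i,j'')$-tree.*

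*Proof.* Use induction on $i+j'+j''$. The claim is immediate if any of the three is zero. Otherwise let $a$ be the symbol at the root. Apply the induction hypothesis to the members that omit $a$. By symmetry we may assume that $(V')^{-a}$ has an $(i-1,j')$-tree. Now apply it to the members that contain $a$. Either $(V')^{+a}$ has an $(i,j'-1)$-tree, or $(V'')^{+a}$ has an $(i,j'')$-tree. Each alternative proves the claim. ∎

**Lemma 4.** *Suppose that $\mathcal B$ has no ladder of length $b$. For all $i$ and $m$ there is an $M$ such that every $V\subseteq\mathcal B$ with an $(i,M)$-tree has an omission tree of width $m$ and height $i$.*

*Proof.* The case $i=0$ is trivial. Let $M'$ serve for $i-1$. By Ramsey's theorem, choose $N$ so that every two-coloring of the pairs of $N$ points has a homogeneous set of size $\max(m,b)$. Put $M=N+2^NM'$.

Follow the positive edges of an $(i,M)$-tree through symbols $a_1,\dots,a_N$. For each $h\le N$, the members that contain $a_1,\dots,a_{h-1}$ and omit $a_h$ have an $(i-1,2^NM')$-tree. In particular, the symbols are distinct. Partition those members by their intersection with $\{a_1,\dots,a_N\}$. By Lemma 3, some part $V_h$ has an $(i-1,M')$-tree, and hence an omission tree of width $m$ and height $i-1$.

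Color the pair $h<j$ according to whether the members of $V_h$ contain $a_j$. A homogeneous set on which they do not would give a ladder of length $b$. So there are $m$ indices on which they do. These form the root of the required omission tree. ∎

By the definition of rank and Lemma 4, there is an $M$ such that $\mathcal B$ has no $(\kappa+1,M)$-tree. A *guesser* keeps a state $(V,i,j)$ in which $V$ has no $(i,j)$-tree. It starts from $(\mathcal B,\kappa+1,M)$. If $V$ is empty, it guesses $H=A$ and never changes again. Otherwise $i,j\ge1$, and it guesses

$$H=\{a:\ V^{-a}\text{ has no }(i-1,j)\text{-tree}\}.$$

A *negative correction* by a symbol $a\in H$ moves it to $(V^{-a},i-1,j)$. A *positive correction* by a symbol $a\notin H$ moves it to $(V^{+a},i,j-1)$. Both moves preserve the condition on the state.

No guesser receives more than $M$ positive corrections. If all its corrections are true of some $B\in\mathcal B$, then $B$ stays in $V$, so $i$ stays positive and at most $\kappa$ of the corrections are negative.

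**The upper bound.** The text supplies positive corrections. We obtain negative ones by drawing extra samples and guessing which of them are impossible. Enumerating the times of a learner's mistakes is an idea of Ben-David, Pál and Shalev-Shwartz [3]. Here only the negative mistakes need to be enumerated, and this is what gives the exact coefficient.

**Lemma 5.** *For every proper law $q$ and every $0<\lambda<1$,*

$$\mathbb E_q\,e^{\lambda Z(q,X^n)}\le e^{\kappa+M}(n+1)^\kappa(1-\lambda)^{-M}. \tag{8}$$

*Proof.* At each step draw $X_t$ and an extra symbol $Y_t$ independently from $q_t=q(\cdot|X^{t-1})$. For each set $I\subseteq\{1,\dots,n\}$ of size at most $\kappa$, run a guesser whose guess before step $t$ is $H^I_t$. If $X_t\notin H^I_t$, correct it positively by $X_t$. Otherwise, if $t\in I$ and $Y_t\in H_t^I$, correct it negatively by $Y_t$. Put $S_I=\sum_tq_t(A\setminus H^I_t)$.

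Given the past, a positive correction occurs with probability $y=q_t(A\setminus H_t^I)$, and $e^{\lambda y}(1-\lambda y)\le1$. So $e^{\lambda S_I}$, multiplied by $1-\lambda$ for each positive correction, has mean at most one. There are at most $(n+1)^\kappa$ sets $I$. Hence

$$\mathbb E\max_Ie^{\lambda S_I}\le(n+1)^\kappa(1-\lambda)^{-M}. \tag{9}$$

Now condition on $X^n=x^n$, and fix any $B\in\mathcal B$ that contains all its symbols. The $Y_t$ are then independent with distributions $q_t$. Consider the guesser, with guesses $H_t$, that is corrected positively whenever $x_t\notin H_t$, and otherwise negatively whenever $Y_t\in H_t\setminus B$. All its corrections are true of $B$. It therefore coincides with one of the guessers above, for a set $I$ that depends on the $Y_t$.

Every step with $Y_t\in H_t\setminus B$ brings a correction of one kind or the other, so there are at most $\kappa+M$ such steps. Since $H_t$ depends only on $x^n$ and $Y_1,\dots,Y_{t-1}$, it follows that

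$$\mathbb E\Big[\sum_tq_t(H_t\setminus B)\ \Big|\ x^n\Big]\le\kappa+M .$$

But $q_t(A\setminus B)\le q_t(A\setminus H_t)+q_t(H_t\setminus B)$, and the left side does not depend on the extra symbols. Taking the supremum over $B$ gives

$$Z(q,x^n)\le\mathbb E\big[\max_IS_I\ \big|\ x^n\big]+\kappa+M .$$

Jensen's inequality and (9) now give (8). ∎

To finish the proof of Theorem 3, let $n_j=2^j$ and $\lambda_j=j/(j+1)$, and let $\Lambda_j$ be the corresponding right side of (8). Apply Lemma 2, at length $n_J$ and cost $\ln2$, to

$$F=\sum_{j=1}^J\frac{\exp\big(\lambda_jZ(p,x^{n_j})\big)}{j(j+1)\Lambda_j}.$$

The one-bit filters that achieve $F\le2$ form nonempty closed sets, which decrease with $J$. By compactness some filter lies in all of them. For every $j$ it satisfies

$$Z(p,x^{n_j})\le\Big(1+\frac1j\Big)\ln\big(2j(j+1)\Lambda_j\big)=\kappa\ln n_j+O(\ln(j+1)).$$

A possible string of length $n$ extends to one of length $n_j\le2n$, and extension only increases the waste. This gives the stated bound.

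If $\kappa=0$, then (8) with $\lambda=1/2$ is independent of $n$. Lemma 2 gives the same constant bound at every length, and the same compactness argument gives a single filter. ∎

The constant $1/2$ in (a) is sharp. Suppose that the members of $\mathcal B$ are nested. Then the relation "some member contains $x$ but not $a$" is asymmetric, so it holds with probability at most $1/2$ for two independent draws from $q_t$. Hence $G_n\le n/2$. The initial segments of the integers thus have $W_n=n/2+O(\sqrt n)$.

## 4.3 Uncountable Families

The initial segments are countable, so Theorem 1 still bounds the waste for each of them by a constant of its own. That relief ends with the countable families. We identify subalphabets with points of $\{0,1\}^A$.

**Theorem 4.** *Let $\mathcal B$ be an uncountable Borel family of subalphabets. There is a proper law $r$ with the following property. If a law $p$ satisfies $p(x^n)\ge e^{-\rho_n}r(x^n)$ for all strings, where $\rho_n=o(n)$, then for some $B\in\mathcal B$ and some infinite string over $B$,*

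$$\limsup_n\ w(p,B,x^n)/n\ge1/4 .$$

*Proof.* Some symbol $a_0$ lies in uncountably many members. These members form an uncountable Borel set, which by the perfect set theorem contains a nonempty compact set $V$ without isolated points.

Choose a symbol $a$ for which $V^{+a}$ and $V^{-a}$ are both nonempty. Both are again compact and without isolated points. Let $r$ emit $a$ or $a_0$ with equal probability, and continue from $V^{+a}$ or $V^{-a}$ respectively. By compactness, every infinite run leaves a member $B$ in all of its sets $V$. This member contains every symbol emitted.

Let $F_t=\{a\}$ at the steps where $a_0$ is emitted, and let $F_t$ be empty otherwise. These sets lie outside $B$, and $\mathbb E_r\sum_{t\le n}r_t(F_t)=n/4$. By Lemma 1, $\mathbb E_r\sum_{t\le n}p_t(F_t)\ge n/4-o(n)$. The averages $n^{-1}\sum_{t\le n}p_t(F_t)$ are at most one, so by Fatou's lemma their upper limit has mean at least $1/4$. ∎

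# 5 Application

Theorem 2 reduces the search for an optimal filter to a calculation about chance. We carry it out for two families.

**Subsets of a finite alphabet.** Let $|A|=k\ge2$, and let $\mathcal B$ consist of all nonempty subsets, as in Ristad's paper. We claim that for every $n\ge k$,

$$W_n=k/e+O(\sqrt k). \tag{10}$$

For a proper law $q$, let $Q_a=\sum_tq_t(a)$. Then $Z$ is the sum of $Q_a$ over the symbols that never occur. Since $e^y(1-y)\le1$, we have $\mathbb E_q\big[e^{Q_a}\mathbf 1\{a\text{ never occurs}\}\big]\le1$. Since $y\le e^{y-1}$, each symbol contributes at most $1/e$ to $G_n$.

Conversely, let $q$ be memoryless, with probability $1/n$ on each of $k-1$ symbols. Then $G_n\ge(k-1)(1-1/n)^n\ge(k-2)/e$. Theorem 2 gives (10).

The upper bound applies unchanged to Ristad's finite memory models. If a known machine has $S$ states, each with its own unknown subalphabet, then the waste is at most $Sk/e+O(\sqrt{Sk})$.

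**Finite automata.** Now let the machine be unknown too. Let $\mathcal L$ consist of the languages of deterministic automata with at most $S$ states, in which every state has at least one transition and a missing transition forbids its symbol. For fixed $k\ge2$ and growing $S$, we claim that

$$\sup_nW_n=(k-1+o(1))\,S\ln S. \tag{11}$$

Up to relabeling, at most $(j+1)^{kj}/(j-1)!$ automata have $j$ states, all reachable. So the number $N$ of languages satisfies $\ln N\le(k-1)S\ln S+O(S)$. For each language, $e^{w(q,L,X^n)}\mathbf 1\{X^n\text{ possible}\}$ has mean at most one under $q$. Hence $\mathbb E_qe^Z\le N$, and $G_n\le\ln N$.

For the lower bound, choose $m=2^b$ between $S/(2\ln S)$ and $S/\ln S$. We build a *checker* with one entry for each word $v\in\{0,1\}^b$. It reads $b$ bits and then a final bit, and returns to the start state. The final bit is forbidden to be $1$ exactly when the first $b$ bits spell $v$. The checker needs only the suffix of $v$ that remains to be matched, or a counter after a mismatch, so $3m$ states suffice. Arrange another $S-3m$ states as a $k$-ary tree rooted at the start state. This tree has more than $(k-1)(S-3m)$ exits, and each may be wired to any entry of the checker.

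Let $q$ treat the exits in turn. A trial of $v$ spells the path to the current exit, then $v$, and then a bit that is $1$ with probability $\delta$. A $1$ eliminates $v$. The law cycles through the remaining words until only one survives. After the last exit it pads the string with trials that end in $0$.

The string is possible for the automaton that wires each exit to its survivor, and each trial of a survivor wastes $\delta$. The number of those trials at an exit is at least the second largest of $m$ independent geometric variables, minus one. Let $n\to\infty$ and then $\delta\to0$. The second largest of $m$ unit exponential variables has mean $\sum_{j=2}^m1/j\ge\ln m-1$. Therefore $\sup_nG_n\ge(k-1)(S-3m)(\ln m-1)$, and Theorem 2 gives (11).

The following table collects the optimal waste at a cost of one bit.

| family | leading term of the waste |
|---|---|
| all subsets of $k$ symbols, $n\ge k$ | $k/e$ |
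| automata with $S$ states, long strings | $(k-1)S\ln S$ |
| hyperplanes of $\mathbb Q^d$ | bounded in $n$ |
| complements of hyperplanes of $\mathbb Q^d$ | $d\ln n$ |
| initial segments of the integers | $n/2$ |

# 6 Conclusion

Any model can be taught to avoid the impossible from positive examples alone, at a cost of one bit, provided that the grammar comes from a countable family. For every family, the least worst-case waste is to first order the waste that a correct model can be accused of by chance. For families of subalphabets that quantity is governed by ladders and omission trees, and its growth is bounded, an integer multiple of $\ln n$, or linear. The law (3) is explicit. The optimal filters of Theorems 2 and 3 come from a minimax argument, and we have not shown that they can be computed efficiently.

# A The Second-Order Term

We show that the term $O(\ln\ln n)$ in Theorem 3 cannot be replaced by $o(\ln\ln n)$. The construction adapts the double Dixie cup problem of Newman and Shepp [18].

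Let $A=\mathbb N\times\mathbb N$. Let $B_{g,h}$ omit the whole row $\{g\}\times\mathbb N$ except for the symbol $(g,h)$, and contain everything else. This family has no ladder of length three: $B_1$ would force all three symbols into one row, and $B_3$ would then omit one of them while containing two. Symbols from different rows give omission trees of height one and any width. Once an omitted symbol has fixed the row, no node of width three is available. So the rank is one. We claim that

$$W_n\ge\ln n+\ln\ln n-O\big(\sqrt{\ln\ln n}\big). \tag{12}$$

Give each of $N=\lfloor n/2\rfloor$ rows an independent Poisson clock of rate one, and retire a row at its second ring. Stop at the time $T$ when only one row remains. Each ring of an active row $g$ emits a symbol $(g,h)$, with $h$ uniform on $\{1,\dots,n\}$. Pad the string to length $n$ by repeating its last symbol. This defines a law $r$, which chooses uniformly among the $j$ active rows at each step before the padding. The surviving row $g$ has rung at most once, so the string is possible in some $B=B_{g,h}$.

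The lifetime of a row exceeds $s$ with probability $(1+s)e^{-s}$. The number of lifetimes exceeding $s$ is thus binomial with mean $\mu(s)=N(1+s)e^{-s}$. By the inequalities of Markov and Chebyshev, $\Pr(T>s)\le\mu(s)$ and $\Pr(T\le s)\le4/\mu(s)$. Integrating the first bound above $\ln N+\ln\ln N$, and the second below it, gives

$$\mathbb E\,|T-\ln N-\ln\ln N|=O(1).$$

At each step before the padding, $r$ wastes at least $(1-1/n)/j$, and $1/j$ is the mean wait for the next ring. So the expected waste of $r$ is at least $\ln n+\ln\ln n-O(1)$.

Let $p$ be obtained from $r$ at a cost of one bit, and let $\pi_t(a)$ be the conditional probability that $a\notin B$, given $X^{t-1}$. We have $(r_t-p_t)_+\le2\sqrt{r_t}\,|\sqrt{r_t}-\sqrt{p_t}|$. By Cauchy–Schwarz and the proof of Lemma 1, the expected waste of $p$ falls short of that of $r$ by at most

$$\mathbb E\sum_{t,a}\pi_t(a)\big(r_t(a)-p_t(a)\big)_+\ \le\ 2\sqrt{\ln2}\,\Big(\mathbb E\sum_{t,a}\pi_t(a)^2r_t(a)\Big)^{1/2}. \tag{13}$$

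The padding contributes nothing to this sum. At any other step, let $\sigma_g$ be the conditional probability that row $g$ survives. Then

$$\sum_a\pi_t(a)^2r_t(a)\le\frac1j\sum_g\sigma_g^2\le\frac1j\max_g\sigma_g .$$

Suppose that $z$ rows have not yet rung. Each of them is at least as likely to survive as any other row, so $\max_g\sigma_g\le\min\big(1,2/(z+1)\big)$. The number of clocks that have not rung by time $s$ is binomial with parameters $N$ and $e^{-s}$, and so $\mathbb E[1/(z+1)]\le e^s/N$. Reading $1/j$ again as a mean waiting time, the expectation on the right of (13) is at most

$$\int_0^{\ln N}\frac{2e^s}N\,ds+\mathbb E\,(T-\ln N)_+=O(\ln\ln n).$$

This proves (12).
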